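# One Update per Epoch: A Short Proof of the Directional Bias of SGD with Moderate Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

*Stochastic gradient descent* (SGD) and *gradient descent* (GD) reach the same solution of an overparameterized linear regression problem, but they may reach it from different directions. Wu, Zou, Braverman and Gu (2021) proved that a moderate and then annealed learning rate aligns the error of SGD with the top eigenvector of the data matrix. Their proof, however, needs a long perturbation analysis of products of non-commuting matrices. In this paper, we give a short elementary proof. We expand the error in the training points, so that each coefficient is updated *exactly once per epoch*. The Cauchy–Schwarz inequality then shows that SGD behaves almost as it does on orthogonal data. The argument covers every batch size and every sequence of shuffles, and it gives explicit constants. We also recover the companion results on GD, small learning rates and early stopping.

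## 1 Introduction

An overparameterized model can reach a given training loss in many ways, and the optimizer decides among them. This *implicit bias* depends on the learning rate, even in linear regression. With a small learning rate, SGD and GD both remove the large eigenvalue components of the error first. Wu et al. (2021) showed that a *moderate* initial learning rate reverses this order for SGD but not for GD. As a consequence, early stopped SGD has nearly the least estimation error possible at its training loss.

The mechanism is easy to see on orthogonal data. However, the known proof for nearly orthogonal data is long. One epoch of SGD is a product of matrices that do not commute, taken in an order that changes between epochs. Wu et al. project this product onto two subspaces, expand it, and control its spectrum with the Gershgorin and Hoffman–Wielandt theorems. They then analyze the two learning rate stages separately. Thirteen lemmas precede their formal theorem.

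In this paper, we avoid the matrix product. Written in the basis of training points, an epoch is a Gauss–Seidel type sweep, a correspondence that is classical for the Kaczmarz method (Björck & Elfving, 1979). In that basis the order of the mini-batches drops out of the estimates. Our contributions are as follows:

1. We prove the main theorem of Wu et al. (their Theorem 1, formally their Theorem 5) from one inequality for an epoch and one summation over epochs. The whole proof consists of identity (2), Lemmas 1, 3 and 4, and the proof of Theorem 5.
2. We lose no strength. The learning rate range is slightly wider, the overparameterization condition becomes explicit, and the annealed stage may run until a prescribed error level is reached.
3. The same one-epoch inequality handles SGD with small learning rate, which lets us include short proofs of their other three theorems.

## 2 Preliminary

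We use the model of Wu et al. (2021). There are $n\ge2$ i.i.d. features $x_i=\zeta_i\bar x_i\in\mathbb R^d$, where $\bar x_i$ is uniform on the unit sphere and $\zeta_i\in(0,1]$ is independent of $\bar x_i$. The labels are $y_i=w_*^\top x_i$. Put $\lambda_i=\|x_i\|^2$ and order the data so that $\lambda_1\ge\dots\ge\lambda_n$. Let $\iota>0$ be any number such that

$$|\langle\bar x_i,\bar x_j\rangle|\le\iota\quad\text{for all } i\ne j,\qquad\text{and put}\quad\tau:=\sqrt n\,\iota. \tag{1}$$

With high probability one can take $\iota=\tilde O(1/\sqrt d)$.

Let $X=(x_1,\dots,x_n)$, let $P$ be the orthogonal projection onto its column space, and let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $X^\top X$. In terms of the error $v=w-w_*$, the training and test losses are $L_{\mathcal S}(w)=\frac1n\|X^\top v\|^2$ and $L_{\mathcal D}(w)=\mu\|v\|^2$, where $\mu=\mathbb E[\zeta^2]/d$.

In epoch $k$, SGD partitions $\{1,\dots,n\}$ into mini-batches of size $b$. For each mini-batch $\mathcal B$ in turn, it performs

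$$v\leftarrow v-h_k\sum_{i\in\mathcal B}x_ix_i^\top v,\qquad h_k:=\frac{2\eta_k}{b},$$

where $\eta_k$ is the learning rate (LR). GD is the case $b=n$. We write $v_k$ for the error after $k$ epochs, and we measure its direction by the Rayleigh quotient

$$R(v):=\frac{(Pv)^\top XX^\top(Pv)}{\|Pv\|^2}\in[\gamma_n,\gamma_1].$$

### 2.1 SGD in the basis of training points

Write $Pv=\sum_j a_j\bar x_j$. Since $x_ix_i^\top v=\lambda_i\langle\bar x_i,Pv\rangle\bar x_i$, a step with mini-batch $\mathcal B$ performs the simultaneous updates

$$a_i\leftarrow(1-h_k\lambda_i)\,a_i-h_k\lambda_i\sum_{j\ne i}\langle\bar x_i,\bar x_j\rangle\,a_j,\qquad i\in\mathcal B, \tag{2}$$

and leaves the other coefficients unchanged. Each index lies in exactly one mini-batch. Hence *at every moment of an epoch, each coefficient equals either its value at the start of the epoch or its value at the end.*

## 3 Warming up: Orthogonal Data

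Suppose the $x_i$ are orthogonal, so the sum in (2) vanishes. Run $k_1$ epochs with $h_k=h\in(2/\lambda_1,2/\lambda_2)$ and then $s$ epochs with $h_k=h'\in(0,1/\lambda_1)$. This multiplies $a_i$ by

$$(1-h\lambda_i)^{k_1}(1-h'\lambda_i)^s. \tag{3}$$

In the first stage $|a_1|$ grows geometrically while all other coefficients shrink. In the second stage every coefficient shrinks, and $a_1$ loses at most a constant factor of its lead per epoch. So $k_1=O(\log\frac1\epsilon+s)$ epochs suffice to align the final error with $x_1$, which is the top eigenvector.

For nearly orthogonal data we only need to bound the accumulated effect of the sum in (2). By Section 2.1, this sum is controlled by the coefficients at the two ends of the epoch, whatever the shuffle.

## 4 Main Results

The four theorems below are due to Wu et al. (2021). Formal versions and proofs are in Appendix B.

### 4.1 The directional bias of SGD

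**Theorem 1 (SGD with moderate LR, informal).** *Suppose $d\ge\mathrm{poly}(n)$ and $x_1^\top v_0\ne0$, and let $\nu=n/\sqrt d$. Run SGD with*

$$\eta_k=\begin{cases}\eta\in\Big(\dfrac b{\lambda_1},\ \dfrac b{\lambda_2+3n\iota}\Big),&k=1,\dots,k_1,\\[2mm] \eta'\in\Big(0,\ \dfrac b{2\lambda_1}\Big),&k=k_1+1,\dots,k_2.\end{cases} \tag{4}$$

*Fix the length $s=k_2-k_1\ge1$ of the second stage. If $\nu\le\mathrm{poly}(\epsilon)$, then there is $k_1=O(\log\frac1\epsilon+s)$ such that, with high probability,*

$$(1-\epsilon)\gamma_1\le R(v_{k_2})\le\gamma_1. \tag{5}$$

*If $\beta\in(0,1)$ and $\nu\le\mathrm{poly}(\epsilon\beta)$, then $k_1,k_2$ can be chosen so that (5) holds and $\|Pv_{k_2}\|\le3\beta\|Pv_0\|$.*

**Remark 1.** The formal theorem of Wu et al. assumes $3n\iota<\lambda_n$, $\lambda_2+4n\iota<\lambda_1$, $\sqrt n\iota\le\mathrm{poly}(\epsilon)$ and a nondegenerate initialization. It uses (4) with the larger lower endpoint $b/(\lambda_1-3\sqrt n\iota)$. Our Theorem 5 covers these hypotheses. In particular, its accuracy condition is on $\sqrt n\iota$ and not on the larger quantity $n\iota$. Lemma 2 relates their initialization conditions to ours.

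**Remark 2.** In the original proof, $\mathrm{poly}(\cdot)$ and $O(\cdot)$ depend on the $\lambda_i$, the learning rates and the initialization. The same convention applies here, and Theorem 5(a) displays the dependence. The last sentence of Theorem 1 is implicit in the original proof, and we state it because early stopping needs it.

**Theorem 2 (GD with moderate or small LR, informal).** *Suppose $d\ge\mathrm{poly}(n)$ and the initialization is generic. Run GD with learning rates in $(0,\frac n{2\lambda_1+2n\iota})$ that are bounded away from zero. Then, with high probability, $\gamma_n\le R(v_k)\le(1+\epsilon)\gamma_n$ for all $k$ beyond $O(\log\frac1\epsilon)$.*

**Theorem 3 (SGD with small LR, informal).** *If also $\nu\le\mathrm{poly}(\epsilon)$, the conclusion of Theorem 2 holds for SGD with a constant learning rate $\eta'\in(0,\frac b{2\lambda_1})$.*

### 4.2 Effects of the directional bias

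All iterates lie in $\mathcal H=w_0+\mathrm{span}\{x_1,\dots,x_n\}$. The *estimation error* of $w\in\mathcal H$ is $\Delta(w)=L_{\mathcal D}(w)-\inf_{\mathcal H}L_{\mathcal D}$. Let $\Delta^*_\alpha$ be its minimum over the points of $\mathcal H$ with training loss $\alpha$.

**Theorem 4 (Effects of the directional bias, informal).** *Let $w$ be the output of the algorithm and $\alpha=L_{\mathcal S}(w)$. In Theorem 1, $\Delta(w)\le\Delta_\alpha^*/(1-\epsilon)$. In Theorems 2 and 3, $\Delta(w)\ge(1-\epsilon)\frac{\gamma_1}{\gamma_n}\Delta^*_\alpha$.*

## 5 Related Work

**The directional bias of SGD.** The closest work is Wu et al. (2021). Besides the statements, we take from it the idea of tracking two scalars, one for the distinguished sample and one for the rest. Our proofs of Theorems 2 and 4, and the ratio argument for Theorem 3, follow theirs. Luo et al. (2022) prove an analogue in expectation for kernel regression with sampling with replacement, set up with the same pair of projections. We know of no earlier short proof of Theorem 1.

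**Small and large learning rates.** Steinerberger (2021) shows that randomized Kaczmarz converges along small singular vectors. Alpay & Battaglia (2026) adapt his argument to complex SGD with small steps. Nakkiran (2020) and Beugnot et al. (2022) study the benefit of large steps for GD. These results do not cover shuffled SGD under scheme (4).

**Relaxation methods.** The Kaczmarz method is successive over-relaxation on the Gram matrix (Björck & Elfving, 1979), and (2) is a mini-batch form of this fact. Oswald & Zhou (2017) use the correspondence for shuffled sweeps with relaxation parameter in $(0,2)$. Here the parameter $h\lambda_1$ of one coordinate exceeds $2$. The absorption step in Lemma 3 is borrowed from the textbook proof that Gauss–Seidel converges under diagonal dominance (Saad, 2003, Chapter 4).

**Coefficient tracking.** Following the coefficients of an iterate along nearly orthogonal inputs is also a standard tool in the study of benign overfitting (Cao et al., 2022).

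## 6 Discussions

**Where the savings come from.** The orthogonal projections of Wu et al. make norms easy to compute, but every step acts on the same $(n-1)$-dimensional block. The basis of training points changes squared norms by at most a third, and in return each coordinate moves only once. Lemma 3 thus replaces their projection estimates and their analysis of the epoch matrix. Also, the theorem concerns a finite run. A discrete Grönwall argument (Lemma 4) therefore treats both stages at once, replacing their diagonalization for the first stage and their induction for the second.

**The role of randomness.** The formal theorems are deterministic. They apply equally to random reshuffling, a single shuffle and adversarial orders. Probability is used only to check their hypotheses. The gaps between the $\lambda_i$ require some assumption on $\zeta$, since they vanish when $\zeta$ is constant. Wu et al. assume the gaps in their formal theorems, and Lemma 2 verifies them when $\zeta$ has a bounded density.

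## 7 Conclusion and Future Work

The directional bias of SGD follows from the orthogonal case and the fact that an epoch updates each coefficient once. That fact fails under sampling with replacement, and our error bound needs nearly orthogonal data. It would be interesting to find an equally short argument without either restriction.

## A Preliminaries

### A.1 Additional notations

All deterministic statements below assume (1) and $3n\iota<\lambda_n$, so that $n\iota<1/3$. We distinguish one index $p$, which is $1$ except in Sections B.3 and C.2. For $Pv=\sum_ia_i\bar x_i$, put

$$B=|a_p|,\qquad A=\Big(\sum_{i\ne p}a_i^2\Big)^{1/2},\qquad N=A+B.$$

A subscript $k$ denotes the value at $v_k$. The initialization enters through $\kappa:=N_0/B_0\ge1$. We write $t_+=\max\{t,0\}$.

### A.2 Lemmas

**Lemma 1 (Geometry of the data).**

1. *For all $a\in\mathbb R^n$, $\frac23\|a\|^2\le\|\sum_ia_i\bar x_i\|^2\le\frac43\|a\|^2$. In particular, the coefficients of $Pv$ are unique.*
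2. *If $B>0$, the angle $\phi$ between $Pv$ and $\bar x_p$ satisfies $\sin^2\phi\le2A^2/B^2$.*
3. *If $\lambda_2+n\iota\le\lambda_1$, then $\gamma_1\le\lambda_1+\tau$. If $\lambda_n+n\iota\le\lambda_{n-1}$, then $\gamma_n\ge\lambda_n-\tau$.*

*Proof.* The off-diagonal part of the Gram matrix of any subset of the $\bar x_i$, or of the $x_i$, has Frobenius norm at most $n\iota$. This gives the first claim. The second follows, because $\sin\phi\le\|Pv-a_p\bar x_p\|/\|Pv\|$.

For the third, set the off-diagonal entries in the first row and column of $X^\top X$ to zero. The removed matrix is $e_1z^\top+ze_1^\top$ with $z\perp e_1$, so its operator norm is $\|z\|\le\tau$. The remaining matrix is block diagonal, with eigenvalues at most $\max\{\lambda_1,\lambda_2+n\iota\}=\lambda_1$. The bound on $\gamma_n$ follows in the same way from the last row and column. ∎

The next lemma is used only to pass from the formal theorems to the informal ones.

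**Lemma 2 (Checking the hypotheses).** *Let $\chi=|\bar x_p^\top v_0|/\|Pv_0\|$, and let $P_pv_0$ be the component of $Pv_0$ orthogonal to all $x_i$ with $i\ne p$.*

1. *If $P_pv_0\neq0$, then $\kappa\le\sqrt3\,\|Pv_0\|/\|P_pv_0\|$. If $\chi\ge4\tau$, then $\kappa\le4/\chi$.*
2. *In the random model with $d\ge n$, each of the following has probability at least $1-\delta$:*
   - *(1) holds with $\iota=\sqrt{2\log(n^2/\delta)/d}$;*
   - *$\lambda_n$ and all gaps $\lambda_i-\lambda_{i+1}$ are at least $(\delta/(Mn^2))^2$, provided $\zeta$ has a density bounded by $M$;*
   - *$\chi\ge\delta/\sqrt n$, provided $v_0\ne0$ is independent of the data.*

*Proof.* See Section C.1. ∎

In the proof of Wu et al., the condition that $v_0$ is away from zero is a lower bound on $\|P_1v_0\|$. Part 1 therefore covers both their formal and their informal initialization condition.

## B Missing Proofs for the Theorems in Main Text

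### B.1 The directional bias of SGD with moderate learning rate

**Lemma 3 (One epoch).** *Consider an epoch with $h_k=h$ and any partition into mini-batches. Mark the values at its end by a superscript $+$. Let $\sigma=\max_{i\ne p}|1-h\lambda_i|$, and suppose $\sigma+3hn\iota\le1$. Then*

$$A^+\le(\sigma+2hn\iota)A+\tfrac32h\tau(B+B^+),\qquad\big|B^+-|1-h\lambda_p|\,B\big|\le h\tau(A+A^+). \tag{6}$$

*Proof.* The coefficient $a_i$ is updated once, and at that moment the $j$-th coefficient equals $a_j$ or $a_j^+$. So (1), (2) and $\lambda_i\le1$ give

$$|a_i^+-(1-h\lambda_i)a_i|\le h\iota\sum_{j\ne i}\big(|a_j|+|a_j^+|\big).$$

By Cauchy–Schwarz, $\sum_{j\ne p}(|a_j|+|a_j^+|)\le\sqrt n(A+A^+)$. Taking $i=p$ proves the second inequality.

For $i\ne p$, the right side is at most $h\tau(A+A^+)+h\iota(B+B^+)$. Take the Euclidean norm over these indices and put $u=hn\iota\le\frac13$. We obtain

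$$A^+\le\sigma A+u(A+A^+)+h\tau(B+B^+).$$

Now solve for $A^+$. We have $\frac1{1-u}\le\frac32$, and $\frac{\sigma+u}{1-u}\le\sigma+2u$ because $\sigma+2u\le1$. ∎

**Notations for the two stages.** For scheme (4), let $h=2\eta/b$, $h'=2\eta'/b$, $s=k_2-k_1$ and $\sigma=\max_{i\ge2}|1-h\lambda_i|$. Put

$$\rho=h\lambda_1-1>1,\qquad q=\frac{2+\sigma}3<1,\qquad r=1-h'\lambda_1\in(0,1),\qquad T=hk_1+h's.$$

In both stages, $3h_kn\iota<h_k\lambda_i<2-3h_kn\iota$ for all $i\ge2$, so Lemma 3 applies. The factor multiplying $A$ in (6) is at most $q$ in the first stage and at most $1$ in the second. The factor multiplying $B$ is $\rho$ and then $r$. Dropping the error terms, as in Section 3, gives the reference sequences

$$A_k^*=q^{\min\{k,k_1\}}A_0,\qquad B_k^*=G_k\,r^{(k-k_1)_+}B_0,\qquad\text{where } G_k=\rho^{\min\{k,k_1\}}.$$

**Lemma 4 (The whole run).** *If $6\tau T\le1$, then for all $k\le k_2$,*

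$$(A_k-A_k^*)_++|B_k-B_k^*|\le6\tau T\,N_0\,G_k.$$

*Proof.* Let $E_k$ be the left side divided by $G_k$, and let $E=\max_{k\le k_2}E_k$. Since $A_k^*+B_k^*\le N_0G_k$, we have $N_k\le(N_0+E)G_k$.

In epoch $k$ the reference sequences are multiplied by $(q,\rho)$ or by $(1,r)$. In either case both factors are at most $G_k/G_{k-1}$. Subtracting these recursions from (6) gives

$$E_k\le E_{k-1}+\tfrac32h_k\tau\,\frac{N_{k-1}+N_k}{G_k}\le E_{k-1}+3h_k\tau(N_0+E).$$

Summing from $E_0=0$ yields $E\le3\tau T(N_0+E)\le3\tau TN_0+E/2$. ∎

**Theorem 5 (Theorem 1, formal version).** *Suppose (1) holds, $3n\iota<\lambda_n$ and $B_0>0$. Run SGD with scheme (4) and arbitrary partitions. Let $\epsilon\in(0,1)$, $s=k_2-k_1\ge0$ and $K=4\kappa/(\epsilon r^s)$. If*

$$(\rho/q)^{k_1}\ge K\qquad\text{and}\qquad6\tau TK\le1, \tag{7}$$

*then*

$$(1-\epsilon)\gamma_1\le R(v_{k_2})\le\gamma_1\qquad\text{and}\qquad\|Pv_{k_2}\|\le2\rho^{k_1}r^sB_0.$$

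*Condition (7) holds in each of the following cases.*

**(a) Prescribed second stage.** *The length $s$ is arbitrary and, with $g=\min\{\lambda_1-\lambda_2,\lambda_n\}$,*

$$k_1=\Big\lceil\frac2g\log K\Big\rceil,\qquad\sqrt n\,\iota\le\frac{g^2}{42K\log K}.$$

**(b) Prescribed error level.** *Let $\beta\in(0,1)$, $K_*=4\kappa/(\epsilon\beta r)$ and $D=\log\rho/\log(1/q)$. Suppose*

$$k_1=\Big\lceil\frac{\log K_*}{\log(1/q)}\Big\rceil,\qquad s\le s_*:=\min\{t\in\mathbb N:\rho^{k_1}r^t\le\beta\},\qquad\sqrt n\,\iota\le c\,(\epsilon\beta)^{D+2},$$

*where $c>0$ depends only on $\kappa,\lambda_1,\rho,q,r$. For $s=s_*$ this gives $\|Pv_{k_2}\|\le2\beta B_0\le3\beta\|Pv_0\|$.*

*Proof.* We drop the subscript $k_2$, so that $B^*=\rho^{k_1}r^sB_0$. By Lemma 4 and (7),

$$A+|B-B^*|\le\big(q^{k_1}+6\tau T\rho^{k_1}\big)N_0\le\frac{2\rho^{k_1}N_0}K=\frac\epsilon2B^*.$$

Hence $\|Pv\|\le\sqrt{4/3}\,(A+B)\le2B^*$. Moreover $B>0$, and

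$$A\le\frac\epsilon2\big(B^*-|B-B^*|\big)\le\frac\epsilon2B.$$

Keeping only the first sample in $R$ and using Lemma 1(2), we get

$$R(v)\ge\frac{(x_1^\top v)^2}{\|Pv\|^2}=\lambda_1\cos^2\phi\ge\Big(1-\frac\epsilon2\Big)\lambda_1.$$

Since $T\ge h>2/\lambda_1$ and $K\ge4/\epsilon$, condition (7) gives $\tau\le\epsilon\lambda_1/2$. Scheme (4) forces $\lambda_2+3n\iota<\lambda_1$, so Lemma 1(3) gives $\gamma_1\le(1+\frac\epsilon2)\lambda_1$. Therefore $R(v)\ge(1-\epsilon)\gamma_1$. The upper bound $R(v)\le\gamma_1$ always holds.

It remains to check (7). In both cases we use $h'\lambda_1s\le s\log(1/r)\le\log K$, which gives $T\le hk_1+\lambda_1^{-1}\log K$.

*Case (a).* We have $2\le2/\lambda_1<h<2/g$ and $\sigma=\max\{h\lambda_2-1,\,1-h\lambda_n\}$. Thus $\rho-\sigma\ge hg\ge2g$. As $g\le1$,

$$\rho/q\ge1+\rho-q\ge1+\tfrac13(\rho-\sigma)\ge1+\tfrac23g\ge e^{g/2}.$$

This gives the first condition. Also $k_1\le3g^{-1}\log K$, so $T\le7g^{-2}\log K$, which gives the second.

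*Case (b).* The minimality of $s_*$ gives $\rho^{k_1}r^s\ge\beta r$. Hence $K\le K_*\rho^{k_1}\le(\rho/q)^{k_1}$, which is the first condition. Next, $\rho^{k_1}\le\rho K_*^D$, so $K\le\rho K_*^{D+1}$ and $T=O(\log K_*)$. Thus $TK=O(K_*^{D+2})$, which gives the second. ∎

*Proof of Theorem 1.* Fix the failure probability $\delta$. For $d\ge\mathrm{poly}(n)$, Lemma 2 gives $\tau=O(\nu)$, $1/g\le\mathrm{poly}(n)$ and $3n\iota<g$. It also gives $\kappa\le4/\chi$ once $\tau\le\chi/4$. The two assertions are now cases (a) and (b). ∎

Since $K\log K\le K^2$, case (a) needs only $\tau\le(gr^s\epsilon/\kappa)^2/672$. If $v_0$ is independent of the data, then $\kappa\le4\sqrt n/\delta$. In that case $\nu\le\epsilon^4$ and $d\ge\mathrm{poly}(n/r^s)$ suffice, for a polynomial of absolute degree and every $\eta$ in (4).

### B.2 The directional bias of GD with moderate or small learning rate

Let $z_1,\dots,z_n$ be the coordinates of $Pv_0$ in an orthonormal eigenbasis of $XX^\top$ for $\gamma_1,\dots,\gamma_n$.

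**Theorem 6 (Theorem 2, formal version).** *Suppose $\lambda_n+2n\iota<\lambda_{n-1}$ and $z_n\ne0$. Then $\gamma_n<\gamma_{n-1}$, and GD with $0<\eta_t<n/(2\lambda_1+2n\iota)$ satisfies*

$$0\le R(v_k)-\gamma_n\le\frac{\gamma_1\|Pv_0\|^2}{z_n^2}\exp\Big(-\frac{4(\gamma_{n-1}-\gamma_n)}n\sum_{t=1}^k\eta_t\Big).$$

*Proof.* Weyl's inequality gives $|\gamma_i-\lambda_i|\le n\iota$, so $\gamma_n<\gamma_{n-1}$. Step $t$ multiplies the $i$-th coordinate by $1-2\eta_t\gamma_i/n\in(0,1)$. For $i<n$, the ratio of this factor to the $n$-th one is at most $\exp(-2\eta_t(\gamma_{n-1}-\gamma_n)/n)$. Finally, a vector with coordinates $z'$ has $R-\gamma_n\le\gamma_1\sum_{i<n}(z_i'/z_n')^2$. ∎

### B.3 The directional bias of SGD with small learning rate

In this section $p=n$, $g=\lambda_{n-1}-\lambda_n$, and every epoch has $h_k=h=2\eta'/b\in(0,1/\lambda_1)$. We assume $g>4n\iota$ and $B_0>0$.

**Lemma 5.** *If $\theta\in(0,1]$ and $\tau\le\theta g/(48\kappa)$, then $B_k>0$ and $A_k/B_k\le\theta+\kappa e^{-hgk/4}$ for all $k$.*

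*Proof.* See Section C.2. ∎

**Theorem 7 (Theorem 3, formal version).** *Let $\epsilon\in(0,1)$ and $\theta=\epsilon\lambda_n/20$. If $\sqrt n\iota\le\theta g/(48\kappa)$, then $\gamma_n\le R(v_k)\le(1+\epsilon)\gamma_n$ for all $k\ge\frac4{hg}\log\frac\kappa\theta$.*

*Proof.* Lemmas 5 and 1(2) give $\sin\phi\le2\sqrt2\,\theta$. Split $Pv_k/\|Pv_k\|$ into its components along and orthogonal to $\bar x_n$. Using $\gamma_1\le4/3$ and $\tau\le\theta$, we get

$$\sqrt{R(v_k)}\le\|X^\top\bar x_n\|+\sqrt{\gamma_1}\sin\phi\le\sqrt{\lambda_n}+\tau+4\theta\le\Big(1+\frac\epsilon4\Big)\sqrt{\lambda_n}.$$

Lemma 1(3) gives $\gamma_n\ge(1-\frac\epsilon{20})\lambda_n$. The claim follows from $(1+\frac\epsilon4)^2\le(1+\epsilon)(1-\frac\epsilon{20})$. ∎

### B.4 Effects of the directional bias

**Theorem 8 (Theorem 4, formal version).** *Every $w\in\mathcal H$ with $\alpha=L_{\mathcal S}(w)>0$ satisfies*

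$$\frac{\Delta(w)}{\Delta_\alpha^*}=\frac{\gamma_1}{R(w-w_*)}.$$

*This ratio is at most $1/(1-\epsilon)$ under (5), and at least $(1-\epsilon)\gamma_1/\gamma_n$ when $R\le(1+\epsilon)\gamma_n$.*

*Moreover, let $0<\alpha_0<\gamma_nB_0^2/(4n)$, and take $\beta^2=n\alpha_0/(4\gamma_1B_0^2)$ in Theorem 5(b). Then (5) holds at the first epoch that ends with training loss at most $\alpha_0$.*

*Proof.* On $\mathcal H$ the component $(I-P)v$ is fixed, so $\Delta(w)=\mu\|Pv\|^2=\mu n\alpha/R(v)$. On the level set this is smallest when $R(v)=\gamma_1$, which proves the identity and the two bounds.

For $k\le k_1$, Lemma 4 and (7) give $B_k\ge\frac34B_0$. Hence $\|Pv_k\|\ge B_0/2$, and the training loss exceeds $\alpha_0$. At epoch $k_1+s_*$ the loss is at most $4\gamma_1\beta^2B_0^2/n=\alpha_0$. The stopping epoch therefore lies in $(k_1,k_1+s_*]$, where Theorem 5(b) applies. ∎

## C Proof of Auxiliary Lemmas in Sections A and B

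### C.1 Proof of Lemma 2

Lemma 1(1) gives $N_0\le\sqrt3\|Pv_0\|$. The vector $P_pv_0$ is an orthogonal projection of $a_p\bar x_p$, so $\|P_pv_0\|\le B_0$. This proves the first bound on $\kappa$. Also $|\bar x_p^\top v_0|\le B_0+\tau A_0$. Dividing by $N_0$ gives $\chi/\sqrt3\le B_0/N_0+\tau$, which proves the second.

Sorting by norm leaves the directions i.i.d. uniform. For a fixed unit vector $e$, the spherical cap bound states that $\Pr(|\langle\bar x_i,e\rangle|\ge t)\le2e^{-dt^2/2}$ (Tkocz, 2012). A union bound over pairs gives (1).

Let $t=\delta/(Mn^2)$. The probability that some $\zeta_i\le t$, or that some $|\zeta_i-\zeta_j|\le t$ with $i\neq j$, is at most $nMt+n(n-1)Mt=\delta$. Outside this event, every $\lambda_i=\zeta_i^2$ and every gap is at least $t^2$.

Finally, condition on $v_0$ and on the span of the data. By rotation invariance, $\bar x_p$ is uniform on the unit sphere of this span. So $\chi$ is distributed as the absolute value of one coordinate of a uniform point on $S^{n-1}$. For $n\ge3$, that coordinate has density at most

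$$\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\le\sqrt{\frac n{2\pi}}.$$

For $n=2$, $\Pr(\chi\le t)=\frac2\pi\arcsin t\le t$. In both cases $\Pr(\chi\le\delta/\sqrt n)\le\delta$. ∎

### C.2 Proof of Lemma 5

Lemma 3 applies with $\sigma=1-h\lambda_{n-1}$. Put $q=\sigma+2hn\iota$ and $u=hg/4$, so that $q+2u\le1-h\lambda_n<1$. Adding the two upper bounds in (6) and using $h\tau\le\frac13$ gives $N^+\le3N$. Each error term in (6) is therefore at most $6h\tau N$.

Suppose $B>0$ and $t:=A/B\le\kappa$, as is true initially. Then $6h\tau N\le12h\tau\kappa B\le u\theta B$. Hence $B^+\ge(q+u)B>0$, and

$$t^+\le\frac{qt+u\theta}{q+u}.$$

The right side is a convex combination of $t$ and $\theta$, so $t^+\le\kappa$ and the argument repeats in every epoch. The weight on $t$ is $q/(q+u)\le1-u$. Therefore $t_k\le\theta+(1-u)^k\kappa\le\theta+\kappa e^{-hgk/4}$. ∎
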